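# The Optimal Residual Constant of a Composite Iterative Method with Regular Parameters Is √5 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case fixed point residual of the composite iterative method in Hilbert spaces, for one nonexpansive mapping and an anchor equal to the starting point. Among all parameters for which $n\alpha_n$ and $\beta_n$ have limits, the best asymptotic bound is $(\sqrt5-1)/n$ times the initial distance to the fixed point set. It is attained by $\alpha_n=1/n$ and $\beta_n=(\sqrt5-1)/2$, and no other pair of limits attains it. For arbitrary $\alpha_n$ and convergent $\beta_n$, the constant is at least $(\sqrt{33}-1)/4$.

## 1. Introduction and Main Result

Throughout, $H$ denotes a real Hilbert space. We call $T:H\to H$ nonexpansive when its Lipschitz constant is at most one, and we write $\operatorname{Fix}(T)$ for its fixed point set. The number $\|x-Tx\|$ is the *residual* at $x$.

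Jung [1] studied a composite scheme in which every viscosity step is followed by a relaxed second evaluation of $T$. Wang [2] extended it to countable families and strongly monotone operators.

**Theorem 1.1** (see [2, Theorem 1.2]). *Let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $f$ be a contraction with constant $\alpha$. Let $\mu>0$ and $0<\gamma\alpha<\mu(\eta-\mu k^2/2)<1$. Let $T_n$ be nonexpansive mappings with $\sum_n\sup_{z\in B}\|T_{n+1}z-T_nz\|<\infty$ for all bounded $B$, whose limit $T$ satisfies $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy*

- *(B1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(B2) $\limsup\beta_n<1$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;*
- *(B3) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$, where $\sigma_n\ge0$ is summable.*

*Then the sequence $\{x_n\}$ given by*
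$$y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)T_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nT_ny_n \tag{1.1}$$
*converges strongly to a point of $\operatorname{Fix}(T)$.*

A central part of the proof is that the residuals tend to zero. We ask how far this can be strengthened to a rate, and whether the second evaluation pays for itself. Any rate for (1.1) must cover the case $F=I$, $\gamma=\mu=1$, $f\equiv u$, $T_n=T$, that is,
$$x_1=u,\qquad y_n=\alpha_nu+(1-\alpha_n)Tx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nTy_n. \tag{1.2}$$
For sequences $\alpha_n,\beta_n\in[0,1]$, put
$$\rho_n=\sup\|x_{n+1}-Tx_{n+1}\|. \tag{1.3}$$
The supremum runs over all $H$, all nonexpansive $T$ with a fixed point, and all $u$ with $\operatorname{dist}(u,\operatorname{Fix}(T))\le1$.

For Halpern's iteration ($\beta_n=0$) the answer is known. Lieder [3] proved the bound $2/(N+1)$ after $N$ evaluations, and Park and Ryu [4] showed that no deterministic method does better in high dimension. See [5] for the structure of the methods that attain this bound. For a two-mapping version of (1.2), explicit rates were given by Dinis and Pinto [6] and by Leuştean and Pinto [7]. We know of no sharp result that accounts for the relaxation $\beta_n$. Since $x_{n+1}$ costs $2n$ evaluations, [4] gives only $\liminf n\rho_n\ge1$.

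Call the parameters *regular* if the limits $a=\lim n\alpha_n\in[0,\infty]$ and $b=\lim\beta_n$ exist. The second limit exists under (B2). The first exists for the customary choices $\alpha_n=c/(n+c')^p$. Let
$$\varphi=(\sqrt5-1)/2 .$$

**Theorem 1.2.**

1. *If $\alpha_n=1/n$ and $\beta_n=\varphi$, then $\rho_n\le(\sqrt5-1)/n$ for all $n\ge1$.*
2. *For all regular parameters, $\limsup_{n\to\infty}n\rho_n\ge\sqrt5-1$. The inequality is strict unless $(a,b)=(1,\varphi)$.*

The value $\alpha_1=1$ in part 1 merely sets $y_1=u$. The theorem rests on three estimates, the first of which is a short consequence of Lieder's bound.

**Proposition 1.3.** *If $\alpha_n=1/n$ and $\beta_n=b\in[0,1)$, then*
$$\rho_n\le\frac2n\max\left\{\frac1{1+b},\frac{2b-1}{1-b}\right\}. \tag{1.4}$$
*The maximum equals $1/(1+b)$ exactly when $b\le\varphi$.*

**Proposition 1.4.** *Let $\alpha_n\in[0,1]$ be arbitrary and let $\beta_n\to b\in[0,1]$. Then*
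$$\liminf_{n\to\infty}n\rho_n\ge\frac2{1+b},\qquad \limsup_{n\to\infty}n\rho_n\ge\frac{2b-1}{1-b}, \tag{1.5}$$
*where the last fraction is $\infty$ for $b=1$. If also $n\alpha_n\to a<1$, then $\limsup n\rho_n=\infty$.*

For a constant relaxation $b\le\varphi$, the choice $\alpha_n=1/n$ therefore gives $n\rho_n\to2/(1+b)$, and no sequence $\{\alpha_n\}$ gives a smaller constant. Minimizing the larger bound in (1.5) over $b$ shows that every choice of parameters admitted by Theorem 1.1 satisfies
$$\limsup_{n\to\infty}n\rho_n\ge(\sqrt{33}-1)/4=1.186\ldots. \tag{1.6}$$
Halpern's iteration with the same number of evaluations has constant $1$.

Proposition 1.4 uses only plane rotations. If $\alpha_n=1/n$ and only linear mappings are admitted, the best constant relaxation is $(\sqrt{33}-3)/4=0.686\ldots$, and it attains the constant in (1.6) (Remark 2.5). Thus linear examples cannot prove Theorem 1.2. Our main construction is a nonlinear one.

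**Proposition 1.5.** *Let $n\alpha_n\to a\in[1,\infty)$ and $\beta_n\to b$. Then $\liminf n\rho_n\ge(a+1)/(1+b)$. If $1/2<b<1$, then also*
$$\liminf_{n\to\infty}n\rho_n\ge2^{1-a}\psi(b),\qquad \psi(b)=\Big(4-6b+\frac{2b^3}{1-b}\Big)^{1/2}. \tag{1.7}$$

In the example behind (1.7), the iterates come close to a fixed point after $n/2$ steps and then keep circling near it. During the last steps the sequences $\{x_k\}$ and $\{y_k\}$ are slowly pulled apart, and the last evaluation turns their separation into a large residual. The mapping depends on $n$, as (1.3) allows.

Two questions remain open here. We do not determine the exact constant for a fixed $b>\varphi$. We also do not know whether (1.6) can be raised to $\sqrt5-1=1.236\ldots$ when $n\alpha_n$ has no limit and $b>\varphi$.

Several tools are borrowed. Antiperiodic shifts and rotations serve as worst cases for Halpern's iteration in [4, 8]. The differential equation (2.2) below was studied in [9]. Extending finitely many prescribed values to a mapping is standard in performance estimation [10].

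## 2. Proof of the Main Results

We need two known facts.

**Lemma 2.1** (see [3]). *Let $S$ be nonexpansive and $q\in\operatorname{Fix}(S)$. If $y_1=u$ and $y_{n+1}=(u+nSy_n)/(n+1)$, then $\|y_n-Sy_n\|\le2\|u-q\|/n$.*

A *labelled point* is a pair $(p,g)\in H\times H$. The label $g$ is the intended value of $p-Tp$. For two labelled points $(p,g)$ and $(p',g')$, set
$$Q=2\langle g-g',p-p'\rangle-\|g-g'\|^2=\|p-p'\|^2-\|(p-g)-(p'-g')\|^2. \tag{2.1}$$

**Lemma 2.2** (Kirszbraun [11]). *If $Q\ge0$ for every pair from a finite family of labelled points in a Euclidean space, then some nonexpansive mapping $T$ of that space satisfies $p-Tp=g$ for all members $(p,g)$.*

From now on $\lambda=1/(1+b)$. The next lemma describes the iteration for mappings close to the identity.

**Lemma 2.3.** *Let $n\alpha_n\to a\in(0,\infty)$ and $\beta_n\to b$. Let $M:H\to H$ be cocoercive, that is, $\langle Mx-My,x-y\rangle\ge\kappa\|Mx-My\|^2$ for some $\kappa>0$. Let $z\in C^1([0,1];H)$ satisfy*
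$$z(0)=u,\qquad z'(t)=\frac at\,(u-z(t))-Mz(t)\quad(0<t\le1). \tag{2.2}$$
*Then $T=I-\lambda M/n$ is nonexpansive for large $n$, and its iterates (1.2) satisfy*
$$\max_{k\le n}\big(\|y_k-z(k/n)\|+\|x_{k+1}-z(k/n)\|\big)\to0\quad(n\to\infty).$$

*Proof.* Nonexpansiveness holds once $\lambda/n\le2\kappa$. From $\|Tx-u\|\le\|x-u\|+\|Tu-u\|$ we see that $y_k$ and $x_{k+1}$ lie within $2k\lambda\|Mu\|/n$ of $u$. For fixed $t_0>0$, the error is therefore $O(t_0)$ when $k\le t_0n$.

For $t_0n\le k<n$, the mapping $x_k\mapsto x_{k+1}$ is nonexpansive. By (2.2) it sends $z(k/n)$ to $z((k+1)/n)+o(1/n)$, uniformly in $k$. These steps add $o(1)$ to the error. Finally, $x_k$, $y_k$ and $x_{k+1}$ differ by $O(1/n)$. Let $t_0\to0$. $\square$

The following planar configuration will supply the last steps of the example. We regard $\mathbb C$ as a real Hilbert space.

**Lemma 2.4.** *Let $1/2<b<1$ and $\varepsilon>0$. Define $m$, $\theta\in(0,\pi/2)$ and $w$ by*
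$$m=\frac{1-b^2}{2b},\qquad\cos\theta=1-m,\qquad w=\lambda(e^{i\theta}-1).$$
*There are $L\ge1$, $c_0>0$ and labelled points $(Y_j,w+\nu_j)$, $(X_j,w+\tilde\nu_j)$ in $\mathbb C$, indexed by the integers $j\le L$, with the following properties.*

- *(a) $\nu_j=\tilde\nu_j=0$ for $j\le0$. Moreover, $X_j=Y_j-b(w+\nu_j)$ for $j\le L$, and $Y_{j+1}=Y_j+1-b\nu_j-\tilde\nu_j$ for $j<L$.*
- *(b) Each $\nu\in\{\nu_j,\tilde\nu_j:1\le j\le L\}$ satisfies $\operatorname{Re}\nu>0$ and $\operatorname{Re}((w+\nu)e^{-i\theta})\le4\lambda$.*
- *(c) $Q\ge c_0(1+|j-j'|)$ for any two different members whose indices $j,j'$ satisfy $\max(j,j')\ge1$.*
- *(d) $|w+\tilde\nu_L|\ge\psi(b)-\varepsilon$.*

*Proof.* Put $d=(\sin\theta)/m$, so that $bw=\frac{1-b}2(-1+id)$. For $0\le s\le1$ let $g_s=w+isd$ and $h_s=w-ibsd$. Then
$$g_1=-\lambda m+\frac{i\sin\theta}{1-b},$$
and $\sin^2\theta=m(2-m)$ gives
$$|g_1|^2=\frac2{1-b},\qquad\operatorname{Re}(g_1e^{-i\theta})=\frac{3+b}2<4\lambda. \tag{2.3}$$
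Let $\hat h=2e^{i\theta}-bg_1$. By (2.3), $|\hat h|=\psi(b)$ and $|2e^{i\theta}-g_1|=b|g_1|$.

Consider the two discs
$$|h-(1-b)g_s|<b|g_s|,\qquad|h-h_s-1|<1. \tag{2.4}$$
We have
$$\hat h-(1-b)g_1=2e^{i\theta}-g_1,\qquad h_1-(1-b)g_1=b\bar g_1,\qquad\hat h-h_1-1=e^{i\theta}.$$
Thus, for $s=1$, both boundary circles pass through the distinct points $\hat h$ and $h_1$. Choose $h_*$ on the open chord between them with $|h_*|\ge\psi(b)-\varepsilon$. Then fix $s\in(0,1)$ so close to $1$ that $h=h_*$ satisfies (2.4). The second inequality in (2.4) gives $\operatorname{Re}(h_*-w)>0$. Also $\operatorname{Re}(h_*e^{-i\theta})<2<4\lambda$, because this holds at both ends of the chord.

Let $0<\sigma\le1/8$ and $s_j=s\max(j,0)/L$. Define
$$\nu_j=s_j(\sigma+id)\ \ (j\le L),\qquad\tilde\nu_j=s_j(\sigma-ibd)\ \ (j<L),\qquad\tilde\nu_L=h_*-w,$$
and define the points by (a) with $Y_0=0$. Then (d) holds, and (b) holds for small $\sigma$ by (2.3). The points $Y_j$ are real, and
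$$Y_{j+1}-Y_j=1-(1+b)\sigma s_j,\qquad X_j=Y_j+\frac{1-b}2-b\sigma s_j-id\Big(\frac{1-b}2+bs_j\Big). \tag{2.5}$$
To prove (c), we split $Q$ into the contributions of the real and imaginary coordinates.

First take a pair not containing $X_L$, and put $\tau=|s_j-s_{j'}|\le|j-j'|/L$. By (2.5), the imaginary contribution is $-d^2\tau^2$ for $Y_j,Y_{j'}$ and $b^2d^2\tau^2$ for $X_j,X_{j'}$. For $X_j,Y_{j'}$ it is
$$d^2(bs_j+s_{j'})\big((1-b)(1-s_j)+s_j-s_{j'}\big). \tag{2.6}$$
If $j=j'\ge1$, then (2.6) is positive and the real contribution is zero.

Suppose that $j\ne j'$. Expression (2.6) is at least $-2d^2\tau$, and it is negative only if $\tau>(1-b)(1-s)$. So the imaginary contribution is always at least $-C\tau^2$, with $C$ independent of $\sigma$ and $L$. The real parts of the labels differ by $\sigma\tau$. By (2.5), the real parts of the points differ in the same direction by at least $|j-j'|/2$. Hence
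$$Q\ge\sigma\tau|j-j'|-(C+1)\tau^2\ge\tau|j-j'|\Big(\sigma-\frac{C+1}L\Big).$$
Since $\tau\ge s/L$, this gives (c) for these pairs when $L>(C+1)/\sigma$.

Now pair $X_L$ with a member of index $j=L-\ell$. Replacing $\sigma$ by $0$ and $s_j$ by $s$ changes the real contribution by $O(\sigma(1+\ell))$. It changes the imaginary contribution by $O(\ell/L)$, since all imaginary parts are bounded. After the replacement, $Q$ becomes
$$b^2|g_s|^2-|h_*-(1-b)g_s|^2+2\ell\operatorname{Re}(h_*-w)\quad\text{for }Y_j\ (\ell\ge0),$$
$$1-|h_*-h_s-1|^2+2(\ell-1)\operatorname{Re}(h_*-w)\quad\text{for }X_j\ (\ell\ge1).$$
By (2.4), both exceed a positive multiple of $1+\ell$ that does not depend on $\sigma$ or $L$. Taking $\sigma$ small and then $L$ large proves (c). $\square$

We turn to the three propositions.

*Proof of Proposition 1.3.* The points $y_n$ are those of Lemma 2.1 for $S=T((1-b)I+bT)$. Put $g=y_n-Ty_n$ and $d=y_n-Sy_n$, so that $\|d\|\le2/n$. We have
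$$\|g-d\|=\|Tx_{n+1}-Ty_n\|\le b\|g\|,$$
and hence $\|d\|/(1+b)\le\|g\|\le\|d\|/(1-b)$. Since $x_{n+1}-Tx_{n+1}=(1-b)d+b(d-g)$,
$$\begin{aligned}\|x_{n+1}-Tx_{n+1}\|^2&=(1-b)\|d\|^2+b\|d-g\|^2-b(1-b)\|g\|^2\\&\le(1-b)\|d\|^2+b(b^2+b-1)\|g\|^2.\end{aligned} \tag{2.7}$$
If $b\le\varphi$, the last coefficient is nonpositive, and the lower bound for $\|g\|$ bounds (2.7) by $\|d\|^2/(1+b)^2$. If $b>\varphi$, the upper bound for $\|g\|$ bounds it by $(2b-1)^2\|d\|^2/(1-b)^2$. $\square$

*Proof of Proposition 1.4.* Take $H=\mathbb C$, $u=1$ and $Tx=\zeta x$ with $|\zeta|=1$. Let $R_k,B_k$ be independent Bernoulli variables with means $\alpha_k,\beta_k$. Put $N_0=0$. Set $N_k=B_k$ if $R_k=1$, and $N_k=N_{k-1}+1+B_k$ otherwise. Induction gives $x_{n+1}=\mathbb E\zeta^{N_n}$, so
$$|1-\zeta|\,|\mathbb E\zeta^{N_n}|\le\rho_n.$$
Moreover, $N_n\le Z_n:=\sum_{k\le n}(1+B_k)$, and $Z_n/n\to1+b$ in probability.

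Let $E\subset\{0,\dots,D-1\}$ be an interval of $\ell$ integers. Define
$$\chi(j)=\sum_{\zeta^D=-1}c_\zeta\zeta^j,\qquad c_\zeta=\frac1D\sum_{j\in E}\zeta^{-j}.$$
Then $\chi$ is the indicator of $E$ on $\{0,\dots,D-1\}$, and $\chi(j+D)=-\chi(j)$. Furthermore,
$$\mathbb E\chi(N_n)\le\rho_n\sum_\zeta\frac{|c_\zeta|}{|1-\zeta|}. \tag{2.8}$$

If $\ell=D$, then $|c_\zeta|=2/(D|1-\zeta|)$ and $\sum|c_\zeta|^2=1$. Thus (2.8) gives $1-2\mathbb P(N_n\ge D)\le D\rho_n/2$. Taking $D=\lceil(1+b+\varepsilon)n\rceil$ and letting $\varepsilon\to0$ proves the first inequality in (1.5).

For the remaining claims, assume that $C=\limsup n\rho_n<\infty$, and take $D=2n+1$. The roots are $\zeta=e^{\pm i\pi k/D}$ with odd $k\le D$. They satisfy $|1-\zeta|\ge2k/D$ and $|c_\zeta|\le\min(\ell/D,1/k)$. So (2.8) gives
$$\mathbb P(N_n\in E)\le\rho_n\,\ell\,(3+\log(D/\ell)).$$
Fix $0<s<1/5$. If $R_k=0$ for $sn<k\le n$, then $Z_n-2sn\le N_n\le Z_n$. Outside an event of probability $o(1)$, this places $N_n$ in a deterministic interval of at most $5sn$ integers. Therefore
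$$\limsup_{n\to\infty}\prod_{sn<k\le n}(1-\alpha_k)\le5Cs\,(3+\log(1/s)). \tag{2.9}$$
If $n\alpha_n\to a<1$, the left side equals $s^a$, which is impossible for small $s$.

The second inequality in (1.5) is trivial for $b\le1/2$. Let $b>1/2$, take $\zeta=-1$, and put $w_k=-x_{k+1}$. Then
$$|w_k|\le\frac{C+o(1)}{2k},\qquad w_k=(2\beta_k-1)\big(\alpha_k+(1-\alpha_k)w_{k-1}\big).$$
Hence $\alpha_k=w_k/(2b-1)-w_{k-1}+o(1/k)=O(1/k)$. Summation gives
$$\sum_{sn<k\le n}\alpha_k\le C'\log(1/s)+o(1),\qquad C'=\frac{C(1-b)}{2b-1}.$$
The left side of (2.9) is thus at least $s^{C'}$. Letting $s\to0$ forces $C'\ge1$. This is the required bound for $b<1$, and it contradicts $C<\infty$ for $b=1$. $\square$

*Proof of Proposition 1.5.* The argument has six steps.

**Step 1.** *The first bound.* Let $H=\mathbb R$, $u=1$, $0<c<a+1$ and $Mx=\min\{c,\max(Rx,0)\}$. For large $R$, the function $z(t)=1-ct/(a+1)$ stays in the interior of $\{M=c\}$ and solves (2.2). By Lemma 2.3, $n\rho_n\ge\lambda c$ for large $n$. Let $c\to a+1$.

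**Step 2.** *The operator for (1.7).* Let $1/2<b<1$. Fix $\varepsilon>0$ and a configuration from Lemma 2.4. Define $r\le1$ and $\vartheta\in(0,\pi/2)$ by
$$r=2^{1-a}e^{-\varepsilon/2},\qquad a\cos\vartheta=r\cos\theta.$$
Let $H_1=\mathbb C^{2J+1}$, with coordinates indexed by $|l|\le J$. Define a diagonal operator $K$ and a unit vector $e_1$ in $H_1$ by
$$K_l=\varepsilon+2i(\vartheta+\pi+2\pi l),\qquad(e_1)_l=2^{-J}\binom{2J}{J+l}^{1/2}.$$
With $v=e^{-i\vartheta}e_1$, we have $e^{-K/2}e_1=-e^{-\varepsilon/2}v$.

In Steps 2–4, $o(1)$ refers to $J\to\infty$. Since $\sum_{l\in\mathbb Z}|K_l|^{-2}<\infty$ and $\max_l(e_1)_l\to0$,
$$\|K^{-1}e_1\|=o(1). \tag{2.10}$$

Put $c=2(a+1)$ and
$$\ell(x)=\varepsilon^{-1}\max\{0,\langle e_1,Kx\rangle-c\},\qquad M_1x=K(x-\ell(x)e_1).$$
Because $\langle Kx,x\rangle=\varepsilon\|x\|^2$, we have $\langle e_1,M_1x\rangle\le c$, with equality when $\ell(x)>0$. Consequently $(\ell(x)-\ell(y))\langle e_1,M_1x-M_1y\rangle\ge0$, and
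$$\langle M_1x-M_1y,x-y\rangle\ge\varepsilon\|K\|^{-2}\|M_1x-M_1y\|^2.$$

Let $H=H_1\oplus\mathbb Re_2\oplus\mathbb Re_3$ be an orthogonal sum, with unit vectors $e_2,e_3$. Let $M$ act as $M_1$ on $H_1$ and as the identity on the other summands. Then $M$ is cocoercive and $M0=0$. Take
$$u=cK^{-1}e_1+e_1+\varepsilon e_2.$$

**Step 3.** *The solution of (2.2).* It has the form $z=z_1+z_2e_2$, where $z_1(t)\in H_1$ and
$$z_2(t)=\varepsilon\int_0^1e^{-t(1-s)}\,d(s^a).$$
The function $z_2$ is positive and independent of $J$, and $z_2'\le-c_1<0$ on $[0,1]$ for some $c_1$.

For $t\le1/2$,
$$z_1(t)=cK^{-1}e_1+(1-2t)e_1,\qquad M_1z_1(t)=ce_1. \tag{2.11}$$
For $t\ge1/2$, continue $z_1$ by solving the equation with $K$ in place of $M_1$. Then $\omega=Kz_1-(a/t)e_1$ satisfies $\omega(1/2)=2e_1$ and
$$\omega'=-\Big(K+\frac at\Big)\omega+\frac at\Big(c-\frac{a-1}t\Big)e_1.$$
Hence
$$Kz_1(t)=\frac ate_1+2(2t)^{-a}e^{-(t-1/2)K}e_1+\int_{1/2}^t\Big(\frac st\Big)^a\frac as\Big(c-\frac{a-1}s\Big)e^{-(t-s)K}e_1\,ds. \tag{2.12}$$
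The scalar weights in (2.12) are positive. Their total is $c$, because $(c-a/t)e_1$ solves the equation for $\omega$ when $K$ is replaced by $0$. Thus $\|Kz_1(t)\|\le c$, so $M_1z_1=Kz_1$, and $z$ does solve (2.2).

Applying $K^{-1}$ to (2.12) gives $\|z_1(t)\|\le c\|K^{-1}e_1\|$. Integration by parts shows that the integral in (2.12) is $O(\|K^{-1}e_1\|)$. Therefore, uniformly on $[1/2,1]$,
$$z_1(t)=o(1),\qquad z_1'(t)=rt^{-a}e^{(1-t)K}v+o(1). \tag{2.13}$$
For $V=z'(1)$ and $W=\lambda Mz(1)$, we obtain
$$V=rv+z_2'(1)e_2+o(1),\qquad W=\lambda\big(ae_1-rv+z_2(1)e_2\big)+o(1), \tag{2.14}$$
with both error terms in $H_1$.

**Step 4.** *Embedding the planar configuration.* Since $r\le a$, we can choose $\chi$ with $a\sin\vartheta\cos\chi=r\sin\theta$. Define a real linear isometry $\iota:\mathbb C\to H$ by
$$\iota(1)=v,\qquad\iota(i)=(\cos\chi)\,iv+(\sin\chi)\,e_3.$$
Its adjoint satisfies
$$\iota^*(ae_1)=re^{i\theta},\qquad\iota^*V=r+o(1),\qquad\iota^*W=rw+o(1). \tag{2.15}$$
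For $\delta>0$ and $1\le j\le L$, put
$$\xi_j=r\iota(\nu_j)-\delta e_2,\qquad\tilde\xi_j=r\iota(\tilde\nu_j)-\delta e_2,$$
and put $\xi_j=\tilde\xi_j=0$ for $j\le0$. Define labelled points $(\hat Y_j,W+\xi_j)$ and $(\hat X_j,W+\tilde\xi_j)$ by
$$\hat Y_0=0,\qquad\hat X_j=\hat Y_j-b(W+\xi_j),\qquad\hat Y_{j+1}=\hat Y_j+V-b\xi_j-\tilde\xi_j. \tag{2.16}$$

We claim that the following hold for sufficiently small $\delta$ and then all sufficiently large $J$. Here $\xi=r\iota(\nu)-\delta e_2$ is any of the vectors $\xi_j,\tilde\xi_j$ with $j\ge1$.

- (i) $Q>0$ for any two different members of (2.16), at least one of which has positive index.
- (ii) $\langle\xi,V\rangle>0$.
- (iii) $\langle W+\xi,z(1)\rangle>0$.
- (iv) $\langle W+\xi-\lambda Mz(t),\,z(1)-z(t)\rangle>0$ for $0\le t<1$.

Differences of labels in (2.16) lie in $\iota(\mathbb C)\oplus\mathbb Re_2$. By (2.15), $Q$ equals $r^2$ times its planar value, up to an error $O((\delta+o(1))(1+|j-j'|))$. So Lemma 2.4(c) gives (i).

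The expression in (ii) equals $r^2\operatorname{Re}\nu-\delta z_2'(1)+o(1)$. The one in (iii) equals $(\lambda z_2(1)-\delta)z_2(1)+o(1)$. Both are positive for small $\delta$ and large $J$.

In (iv), the $e_2$ coordinate contributes at least $\delta c_1(1-t)$, and the $e_3$ coordinate contributes nothing. It suffices to bound the contribution of $H_1$ below by $-o(1)(1-t)$, uniformly in $t$. There are three ranges.

For $t\le1/2$, formulas (2.11) and (2.13) show that this contribution is
$$(1-2t)\big(\lambda c-\langle W+\xi,e_1\rangle\big)+o(1).$$
By (2.14) and (2.15),
$$\langle W+\xi,e_1\rangle=\lambda a+\frac{r^2}a\Big(\operatorname{Re}\big((w+\nu)e^{-i\theta}\big)-\lambda\Big)+o(1).$$
By Lemma 2.4(b) and $a\ge1$, this is at most $\lambda(a+3)+o(1)\le\lambda c+o(1)$, as needed.

For $1/2\le t\le3/4$, the contribution is $o(1)$ by (2.13).

For $t\ge3/4$, monotonicity of $M_1$ bounds it below by $r\int_t^1\langle\iota(\nu),z_1'(s)\rangle\,ds$. The binomial theorem gives
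$$\sum_l(e_1)_l^2\,e^{\tau K_l}=e^{\varepsilon\tau}e^{2i(\vartheta+\pi)\tau}\cos^{2J}(2\pi\tau).$$
Thus, uniformly for $0\le\tau\le1/4$,
$$\langle\iota(\nu),e^{\tau K}v\rangle\ge e^{\varepsilon\tau}\cos^{2J}(2\pi\tau)\big(\operatorname{Re}\nu-3\pi|\nu|\tau\big)\ge-o(1).$$
Here we used $\operatorname{Re}\nu>0$ and the fact that $\tau\cos^{2J}(2\pi\tau)\to0$ uniformly on $[0,1/4]$. Together with (2.13), this proves (iv).

**Step 5.** *The mapping.* Fix such $\delta$ and $J$. In this step, limits refer to $n\to\infty$.

Generate $x_1,y_1,\dots,y_n,x_{n+1}$ by (1.2), assigning a label $Ap=p-Tp$ to each point when it is reached. Up to and including $x_{n-L+1}$, use $Ap=\lambda Mp/n$. For the remaining points, called *terminal*, use
$$Ay_{n-L+j}=\frac{W+\xi_j}n,\qquad Ax_{n-L+j+1}=\frac{W+\tilde\xi_j}n\qquad(1\le j\le L).$$
Add the labelled point $(0,0)$. We show that $Q\ge0$ for all pairs when $n$ is large.

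This holds for pairs without a terminal point, because $I-\lambda M/n$ is nonexpansive and fixes $0$. By Lemma 2.3, the nonterminal iterates follow $z$ uniformly, and the terminal points tend to $z(1)$. We also have
$$y_{k+1}-y_k=\alpha_{k+1}(u-x_{k+1}+Ax_{k+1})-\beta_kAy_k-Ax_{k+1}. \tag{2.17}$$
In particular, $n(y_{k+1}-y_k)\to V$ whenever $k\le n-L$ and $k/n\to1$.

Suppose that $Q<0$ for some pair $p,p'$ for infinitely many $n$. After passing to a subsequence, $p$ is terminal with a fixed index $j$ and label $(W+\xi)/n$, and one of four cases occurs. In the last three, $p'$ is $x_k$ or $y_k$.

- The point $p'$ is the added point $0$. Then $nQ$ tends to twice the expression in (iii).
- We have $k/n\to t<1$. Then $nQ$ tends to twice the expression in (iv).
- We have $k/n\to1$ and $n-k\to\infty$. Then $n(p-p')/(n-k)\to V$ and $n(Ap-Ap')\to\xi$. Hence $n^2Q/(n-k)\to2\langle\xi,V\rangle$.
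- The difference $n-k$ is constant and $p'$ is always of the same type, $x_k$ or $y_k$. By (2.17), $n^2Q$ tends to the value of $Q$ for the corresponding pair in (2.16).

By (i)–(iv), each limit is positive, which is a contradiction. For large $n$, Lemma 2.2 therefore gives a nonexpansive $T:H\to H$ with $T0=0$ whose iterates (1.2) are the points just constructed.

**Step 6.** *The residual.* For this mapping,
$$n\|x_{n+1}-Tx_{n+1}\|=\|W+\tilde\xi_L\|\ge|\iota^*W+r\tilde\nu_L|.$$
Rescaling by $\|u\|$ gives $\liminf n\rho_n\ge|\iota^*W+r\tilde\nu_L|/\|u\|$. Let $J\to\infty$. By (2.10), (2.15) and Lemma 2.4(d),
$$\liminf_{n\to\infty}n\rho_n\ge\frac{2^{1-a}e^{-\varepsilon/2}(\psi(b)-\varepsilon)}{\sqrt{1+\varepsilon^2}}.$$
Letting $\varepsilon\to0$ proves (1.7). $\square$

*Proof of Theorem 1.2.* Since $2/(1+\varphi)=2\varphi=\sqrt5-1$, part 1 follows from Proposition 1.3.

For part 2, put $C=\limsup n\rho_n$. If $a<1$ or $b=1$, then $C=\infty$ by Proposition 1.4. If $a=\infty$ and $b<1$, the mapping $T=0$ gives $\rho_n\ge(1-\beta_n)\alpha_n$, so again $C=\infty$.

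Now suppose that $1\le a<\infty$, $b<1$ and $C\le2\varphi$. Put $h=b-\varphi$. The first bound of Proposition 1.5 gives
$$0\le a-1\le2\varphi h. \tag{2.18}$$
By (1.5), $b<0.7$, so $0\le h<0.1$. On this interval, convexity gives $4^{2\varphi h}\le1+2h$.

The function $\psi^2$ is convex, with value $4\varphi^2$ and derivative $2/\varphi$ at $\varphi$. If $h>0$, then (1.7) and (2.18) yield
$$C^2\ge4^{1-a}\psi(b)^2\ge4\varphi^2\,\frac{1+h/(2\varphi^3)}{1+2h}>4\varphi^2,$$
because $\varphi^3<1/4$. This is a contradiction. Hence $h=0$, and $a=1$ by (2.18). The first bound of Proposition 1.5 then gives $C=2\varphi$. $\square$

**Remark 2.5.** Let $\alpha_n=1/n$ and $\beta_n=b\in(0,1)$, and restrict (1.3) to linear mappings. Then $y_n=n^{-1}\sum_{k=0}^{n-1}s(T)^ku$, where
$$s(\zeta)=\zeta(1-b+b\zeta),\qquad1-s(\zeta)=(1-\zeta)(1+b\zeta).$$
By von Neumann's inequality [12], applied in the complexification, $n$ times the worst residual equals
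$$\max_{|\zeta|=1}\frac{|1-b+b\zeta|}{|1+b\zeta|}\,|1-s(\zeta)^n|,$$
and this value is attained by a rotation. The fraction tends to $1/(1+b)$ as $\zeta\to1$. By (2.7), it never exceeds the maximum in (1.4). Away from $\zeta=1$, the powers $s(\zeta)^n$ tend to zero uniformly. Together with the proof of Proposition 1.4, this shows that the limit superior for linear mappings is exactly
$$\max\left\{\frac2{1+b},\frac{2b-1}{1-b}\right\}.$$
For $\varphi<b\le0.69$ this is below $\sqrt5-1$, whereas the constant for nonlinear mappings is above $\sqrt5-1$.
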